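# Conditional Limits on Efficient Coded Aperture Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much exposure time is lost when a coded aperture must be designed in polynomial time, in a 1D circulant model with thermal and shot noise. The answer involves an explicit constant $\Gamma$, which equals $\pi/2$ for thermal noise and tends to about $2.47$ as shot noise dominates. Assume that 3SAT with $s$ clauses has no randomized $2^{O(s^{0.9})}$-time algorithm. Then no polynomial-time algorithm matches the optimal mask on every scene prior with an exposure factor below $\Gamma$, for either linear mean square error or mutual information. Conversely, every factor above $\Gamma$ is achievable when the effective number of measured modes is large. For mean square error, this converse also requires a signal-to-noise ratio of at most 0 dB at each nonzero frequency. Our hard instances meet both conditions, so $\Gamma$ is the exact threshold on these classes. For unrestricted priors we achieve every factor above $6$. Under the assumption, the best universal loss thus lies between about 3.9 dB and 7.8 dB. The earlier guarantee was 18.3 dB, with no bound on running time.

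## 1. Introduction

A coded aperture camera replaces the lens by a partly opaque mask and recovers the scene by computation. Early masks were random [1, 2], and later ones came from difference sets [3]. Yedidia, Thrampoulidis and Wornell [4] compared these designs by their mutual information (MI) under thermal and shot noise.

Ajjanagadde, Thrampoulidis, Yedidia and Wornell [5] added exposure time and general scene correlations, and studied the linear minimum mean square error (LMMSE). Using Nazarov's theorem [6], they showed that some mask meets the waterfilling bound once the exposure is multiplied by a constant. For large prime lengths the constant is about $67.6$, or 18.3 dB. They search for the mask with a greedy algorithm whose running time is left open.

Since an optimal mask always exists, the limit on improving this design guarantee is computational. We make three contributions toward locating that limit.

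First, under a hypothesis on 3SAT, no efficient algorithm has an exposure factor below $\Gamma$ (Prop. 1). This holds even when a binary mask nearly attains the waterfilling bound. The proof turns a graph into a set of frequencies. A large clique yields a binary mask with nearly all its varying power on that set. If the graph has no small biclique, every function with small coefficients on the set is close to a Gaussian mixture, and masks capture Gaussian functions inefficiently.

Second, a variant of the greedy algorithm runs in polynomial time and achieves every factor above $6$, for all priors and lengths (Prop. 3).

Third, when many modes are measured, clipping a sum of sinusoids with random phases achieves every factor above $\Gamma$ (Prop. 4). This holds for MI at any signal-to-noise ratio (SNR), and for LMMSE at SNR up to 0 dB. We do not determine the threshold for LMMSE at higher SNR.

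The closest hardness result concerns maximizing a positive semidefinite form over signs. There Nesterov's ratio $\pi/2$ [7] is optimal unless P = NP [8]. That result uses general matrices, whereas a prior here is translation invariant and consists of only $n$ numbers. Exact NP-hardness of a different problem, binary phase-mask design, is shown in [9]. We know of no earlier approximation lower bound for the problem of [5].

We take our hard graphs from Manurangsi [10] and subsample them as in [11]. Our Gaussian approximation is in the spirit of [12, 13]. The local search follows Bang [14] and Nazarov [6], and the linearization of clipping goes back to Bussgang [15].

## 2. Model

For a function $f$ on $\mathbb Z_n$, let $\langle f\rangle$ be its mean. Put $e_j(x)=e^{2\pi\mathrm i jx/n}$ and $\tilde f_j=\langle f\bar e_j\rangle$. A mask is a function $a:\mathbb Z_n\to[0,1]$, with transmissivity $\rho(a)=\langle a\rangle$. Fix rational thermal and shot noise levels $W>0$ and $J\ge0$, and set
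$$q_j(a)=\frac{|\tilde a_j|^2}{W+J\rho(a)}.$$

An instance consists of an exposure $t>0$ and a list of $n$ scene variances $d_j=d_{-j}\ge0$. The criteria of [5] and [4] are
$$m(t,a)=\sum_j\frac1{1/d_j+tnq_j(a)},\qquad \mathrm{MI}(t,a)=\sum_j\log\bigl(1+tnd_jq_j(a)\bigr).$$
Terms with $d_j=0$ vanish. An algorithm has *exposure factor* $C$ if, with probability at least $2/3$, its mask does as well at exposure $Ct$ as the best mask does at exposure $t$.

Let $Z$ be a standard Gaussian. Define $I(\rho)=\mathbb E[Z\mathbf 1_{Z>\tau}]$, where $\mathbb P(Z>\tau)=\rho$. Put
$$U=\max_\rho\frac{\rho(1-\rho)}{W+J\rho},\qquad V=\max_\rho\frac{I(\rho)^2}{W+J\rho},\qquad \Gamma=\frac UV.$$
Explicitly, $U=(\sqrt W+\sqrt{W+J})^{-2}\le1/(4W+J)$.

If $J=0$, then $\Gamma=\pi/2$. As $W/J\to0$, it tends to $\Gamma_*=\min_\rho\rho/I(\rho)^2\approx2.47$. The minimizer $\rho\approx0.27$ is familiar from optimal grouping of Gaussian data [16]. Testing $V$ at this $\rho$ shows that $\Gamma\le\Gamma_*$ always.

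Every mask has $q_0\le\bar q_0:=1/(W+J)$, and Parseval's identity gives $\sum_{j\ne0}q_j\le U$. Under these constraints alone, both criteria are optimized by $\bar q_0$ and the waterfilling allocation
$$\bar q_j=\frac{(T-1/d_j)^+}{tn}\quad(j\ne0),\qquad \sum_{j\ne0}\bar q_j=U.$$
We call the resulting value the *benchmark*. It slightly relaxes [5, Prop. 1], and no mask beats it.

For $j\neq0$, put
$$\mu_j=\frac{tn\bar q_j}{T},\qquad D=\sum_{j\ne0}\mu_j=\frac{tnU}{T},\qquad p_j=\frac{\bar q_j}U=\frac{\mu_j}D.$$
The *SNR at frequency $j$* is $tnd_j\bar q_j=\mu_j/(1-\mu_j)$. Thus $\mu_j$ is the fraction of the variance at $j$ that waterfilling removes, and $D$ is the *effective number of measured modes*. If $d_j=0$ for all $j\ne0$, take $p$ uniform and $D=0$.

Only the hardness result uses the following assumption.

**Hypothesis 1.** No bounded-error randomized algorithm decides 3SAT with $s$ clauses in time $2^{O(s^{0.9})}$.

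This follows from the randomized form of the Almost-Exponential Time Hypothesis [10]. The refutation of the original Exponential Time Hypothesis, reported in [10, Sec. 2.1], does not contradict it.

## 3. Results

### 3.1 Lower bound

**Proposition 1.** *Assume Hypothesis 1 and let $C<\Gamma$. No randomized polynomial-time algorithm has exposure factor $C$, for either LMMSE or MI. For any fixed $\epsilon_0\in(0,1]$, this remains true on instances where*

- *every $d_j$ is $0$ or $1/n$;*
- *$D\ge1/\epsilon_0$, and the SNR at each nonzero frequency is at most $\epsilon_0$;*
- *some binary mask meets the benchmark with exposure factor $1+\epsilon_0$.*

Our priors equal $1/n$ on $S\cup\{0\}$ and vanish elsewhere, for a symmetric set $S$ of nonzero frequencies. Both criteria then amount to maximizing
$$G(t,a)=\sum_{j\in S\cup\{0\}}h\bigl(tq_j(a)\bigr),$$
with $h(x)=x/(1+x)$ or $h(x)=\log(1+x)$. In either case $x-x^2\le h(x)\le\min(x,\sqrt x)$.

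The core of the proof is an unconditional reduction. Write $K_{r,r}$ for the complete bipartite graph with $r$ vertices on each side.

**Proposition 2.** *For every $\epsilon>0$ there are a constant $B$ and a polynomial-time map from graphs $H$ to pairs $(n,S)$ with the following properties. If $H$ has $N$ vertices, then $|S|\ge2N$. If $r\ge1$, $\log\ell\ge Br^2$ and $\sqrt\ell\le t\le4\sqrt\ell$, then:*

*(i) if $H$ has a clique of size $\ell$, one binary mask satisfies $G(t,a)\ge(U-\epsilon)t$ for all such $t$;*

*(ii) if $H$ has no $K_{r,r}$ subgraph, every mask satisfies $G(t,a)\le(V+\epsilon)t$.*

Let $d_{\rm W}$ be the Wasserstein distance between laws, that is, the largest difference in expectation of a 1-Lipschitz function. We use the $L^1$ Berry–Esseen bound [17, Ch. 4]: if independent centered variables are bounded by $b$ and have total variance $\sigma^2$, their sum is within $O(b)$ of $\sigma Z$ in $d_{\rm W}$.

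**Lemma 1.** *Let $X_1,\dots,X_N$ be independent and uniform on the unit circle, with $X_0=1$ and $X_{-i}=\bar X_i$.*

*(a) There are absolute constants $\epsilon_L\to0$ with the following property. If $Y=\sum_{i\neq0}b_iX_i$ is real with variance $\sigma^2$, and $Y'$ has the same first $L\ge2$ moments, then $d_{\rm W}(Y,Y')\le\epsilon_L\sigma$.*

*(b) For complex vectors $b_{-N},\dots,b_N$,*
$$\operatorname{Var}\Bigl\|\sum_iX_ib_i\Bigr\|^2\le2\sum_{i\ne i'}|(b_i,b_{i'})|^2.$$

*Proof.* For (a), scale to $\sigma=1$. Hoeffding's lemma gives $\mathbb Ee^{sY}\le e^{s^2}$. Along any sequence of counterexamples with $L\to\infty$, a subsequence of the $Y$ therefore converges, with all moments, to a subgaussian law. That law is determined by its moments, so the $Y'$ converge to it too. Bounded second moments upgrade this to convergence in $d_{\rm W}$, a contradiction.

For (b), expand the square. Each nonconstant monomial $X_i\bar X_{i'}$ arises only from the pairs $(i,i')$ and $(-i',-i)$, and distinct monomials are orthonormal. ∎

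#### 3.1.1 The frequency set

We choose constants $R$, then $L\ge2$, then $B$, each sufficiently large. Let $H$ have vertices $1,\dots,N$.

Choose positive integers $\xi_1,\dots,\xi_N$ with no integer relation $\sum m_i\xi_i=0$ for which $0<\sum|m_i|\le L$. A greedy choice excludes at most $L(2N+1)^{L-1}$ values at each step, so the $\xi_i$ are polynomially bounded. Set $\xi_0=0$ and $\xi_{-i}=-\xi_i$.

Let $n_1,\dots,n_R$ be the first $R$ primes above $L\max_i\xi_i$, and let $n=\prod_un_u$. By Bertrand's postulate, $n$ is polynomial in $N$. Define
$$X_{u,i}(x)=e^{2\pi\mathrm i\xi_ix/n_u},\qquad X_w=\prod_{u=1}^RX_{u,w_u}\quad\text{for }w\in\{-N,\dots,N\}^R.$$
Distinct words $w$ give distinct characters of $\mathbb Z_n$.

For uniform $x$, the $R$ *blocks* $(X_{u,i})_i$ are independent, by the Chinese remainder theorem. Within a block, all moments of degree at most $L$ agree with those of the independent variables in Lemma 1.

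A nonzero letter $i$ represents the vertex $|i|$. Call $w\ne0$ *admissible* if its nonzero letters represent distinct, pairwise adjacent vertices. Let $S$ be the set of frequencies of the admissible $X_w$. Words with one nonzero letter are admissible, so $|S|\ge2N$.

#### 3.1.2 Graphs with a large clique

*Proof of Prop. 2(i).* Let $\rho_0$ attain $U$, and choose $\tau$ with $\mathbb P(Z>\tau)=\rho_0$. Inside the clique, take disjoint sets $C_1,\dots,C_R$ of size $k=\lfloor\ell/R\rfloor$. Put
$$Y_u=\frac1{\sqrt{2k}}\sum_{|i|\in C_u}X_{u,i},\qquad a=\mathbf 1\Bigl[\frac{Y_1+\dots+Y_R}{\sqrt R}>\tau\Bigr].$$
The products $Y_A=\prod_{u\in A}Y_u$, over nonempty $A\subseteq\{1,\dots,R\}$, are orthonormal. They have spectrum in $S$, and their Fourier coefficients are at most $(2k)^{-1/2}$.

Fix $R$ and let $L,\ell\to\infty$. By Lemma 1(a) and Berry–Esseen, the $Y_u$ converge in law to independent standard Gaussians. Hence $\rho(a)\to\rho_0$. Each $Y_A$ is bounded in $L^2$, so $\langle aY_A\rangle$ also tends to its Gaussian value.

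Let $f_\nu$ be the coefficients of $\mathbf 1_{z>\tau}$ in the orthonormal Hermite basis. For $|A|=\nu$, that Gaussian value is $f_\nu\sqrt{\nu!}\,R^{-\nu/2}$. Therefore
$$\sum_{A\ne\emptyset}\langle aY_A\rangle^2\longrightarrow\sum_{\nu=1}^Rf_\nu^2\,\frac{R(R-1)\cdots(R-\nu+1)}{R^\nu}.\tag{1}$$
As $R\to\infty$, the right side tends to $\sum_{\nu\ge1}f_\nu^2=\rho_0(1-\rho_0)$.

Let $a'$ be the part of $a$ on those $j\in S$ with $|\tilde a_j|\le\ell^{-1/3}$. By Parseval, the moduli of the coefficients exceeding $\ell^{-1/3}$ sum to at most $\ell^{1/3}$. Thus
$$|\langle(a-a')Y_A\rangle|\le\ell^{1/3}(2k)^{-1/2}\to0.$$
By Bessel's inequality, $\langle a'^2\rangle$ is at least the left side of (1) minus $o(1)$.

On the spectrum of $a'$ we have $tq_j\le4\ell^{-1/6}/W$. Hence
$$G(t,a)\ge(1-o(1))\,\frac{t\langle a'^2\rangle}{W+J\rho(a)}.$$
This is at least $(U-\epsilon)t$ once $R$, and then $L$ and $\ell$, are large. ∎

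#### 3.1.3 Graphs without a small biclique

**Lemma 2.** *Fix $R$ and $\epsilon'>0$, and let $L$ and $B$ be sufficiently large. Suppose $H$ has no $K_{r,r}$ and $\log\ell\ge Br^2$. Let $g$ be real, with spectrum in $S$, $\langle g^2\rangle\le1$ and $\max_j|\tilde g_j|\le\delta:=\ell^{-1/10}$. Then*
$$d_{\rm W}(g,\Sigma Z)\le\epsilon'$$
*for some random $\Sigma\ge0$ independent of $Z$, with $\mathbb E\Sigma^2\le\langle g^2\rangle$.*

*Proof.* Write $g=\sum_wc_wX_w$.

**Step 1: make the variables independent.** Replace the blocks, one at a time, by independent variables as in Lemma 1. Given the other blocks, $g$ is a constant plus a linear form in the current block. The variance of that form has mean at most 1. By Lemma 1(a), the replacements move the law of $g$ by at most $R\epsilon_L$ in total. We work with independent variables from now on.

Lemma 1(b) gives $\mathbb E|P|^4\le3(\mathbb E|P|^2)^2$ for an affine form $P$ in one block. Induction on blocks with Minkowski's inequality then gives
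$$\|P\|_4^2\le3^{R/2}\|P\|_2^2\quad\text{for every linear combination }P\text{ of the }X_w.\tag{2}$$

**Step 2: condition on influential vertices.** Let $\iota_v$ be the sum of $|c_w|^2$ over words containing $\pm v$. Then $\sum_v\iota_v\le R$. Put $\eta=\delta^{1/R}$. Call $v$ *influential* if $\iota_v>\eta$, and *ordinary* otherwise. At most $R/\eta$ vertices are influential.

Let $\mathcal F_u$ be generated by the first $u$ blocks together with the variables of influential vertices in all blocks. Define
$$g_u=\mathbb E[g\mid\mathcal F_u],\qquad\Sigma_u^2=\operatorname{Var}(g\mid\mathcal F_u),\qquad Q_u=g_u+\Sigma_uZ,$$
with $Z$ independent of everything else. Then $Q_R=g$ and $\mathbb E\Sigma_0^2\le\mathbb Eg^2$.

Only words made of influential vertices contribute to $g_0$, so
$$\mathbb Eg_0^2\le(3R/\eta)^R\delta^2=(3R)^R\delta.\tag{3}$$
It remains to show that $Q_u$ is close to $Q_{u-1}$.

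**Step 3: remove one block.** Given $\mathcal F_{u-1}$, write
$$g=\sum_{i,z}b_{i,z}X_{u,i}X_z.$$
Here $z$ is a word on the later blocks, all nonzero letters of $(i,z)$ are ordinary, and the coefficients are $\mathcal F_{u-1}$-measurable.

Let $b_i=(b_{i,z})_{z\ne0}$, and let $M$ be the matrix with rows $b_i$ for $i\ne0$. Put $\lambda=\|M\|_{\rm op}$ and $\bar\Sigma^2=\sum_i\|b_i\|^2$. Then
$$g_u=g_{u-1}+\sum_{i\ne0}b_{i,0}X_{u,i},\qquad \Sigma_u^2=\Bigl\|\sum_iX_{u,i}b_i\Bigr\|^2,\qquad \Sigma_{u-1}^2=\bar\Sigma^2+\sum_{i\ne0}|b_{i,0}|^2.$$

Conditionally, $\Sigma_u^2$ has mean $\bar\Sigma^2$. By Lemma 1(b), its variance is at most
$$4\sum_{i'}\sum_{i\ne0}|(b_i,b_{i'})|^2\le4\lambda^2\bar\Sigma^2.$$
Replacing $\Sigma_u$ by $\bar\Sigma$ therefore costs at most $2\lambda$ in $d_{\rm W}$.

For ordinary $v$, let $\kappa_v$ be the sum of $|b_{i,z}|^2$ over pairs $(i,z)$ containing $\pm v$. Put $\kappa=\max_v\kappa_v$. By Berry–Esseen, replacing $g_u-g_{u-1}$ by a Gaussian of the same conditional variance costs $O(\sqrt\kappa)$. The two replacements produce the law of $Q_{u-1}$, so
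$$d_{\rm W}(Q_u,Q_{u-1})\le2\,\mathbb E\lambda+O(\mathbb E\sqrt\kappa).\tag{4}$$

Since $\mathbb E\kappa_v\le\iota_v$, inequality (2) gives $\|\kappa_v\|_2\le3^{R/2}\iota_v$. Hence
$$\mathbb E\kappa^2\le3^R\sum_{v\text{ ordinary}}\iota_v^2\le3^RR\eta.\tag{5}$$

**Step 4: bound $\lambda$ using the graph.** Fix the conditioning and suppose $\lambda>0$. Let $x,y$ be top unit left and right singular vectors of $M$. Draw $i$ with probability $|x_i|^2$ and, independently, $z$ with probability $|y_z|^2$. These give two random vertices: $|i|$, and the vertex of the first nonzero letter of $z$.

The singular vector equations bound $\lambda|x_i|$ by the norm of row $i$, and $\lambda|y_z|$ by the norm of column $z$. So each random vertex takes any given value with probability at most $\kappa/\lambda^2$.

Let $\omega$ be the probability that the two vertices are adjacent, and put $\beta^2=\sum_{i,z}|b_{i,z}|^2$. By admissibility, $M_{iz}\ne0$ forces adjacency. Cauchy–Schwarz gives
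$$\lambda^2=\Bigl|\sum_{i,z}M_{iz}\bar x_iy_z\Bigr|^2\le\beta^2\omega.$$

Now use the Kővári–Sós–Turán argument [18]. Draw $r$ independent copies of each random vertex. By Jensen's inequality, applied twice, all $r^2$ cross pairs are adjacent with probability at least $\omega^{r^2}$. Since $H$ has no $K_{r,r}$, this event forces a repeated vertex on one side. Thus $\omega^{r^2}\le r^2\kappa/\lambda^2$, and so
$$\lambda^{2r^2+2}\le\beta^{2r^2}r^2\kappa.$$

We have $\mathbb E\beta^2\le1$ and $\eta\le e^{-Br^2/(10R)}$. Hölder's inequality and (5) now give
$$\mathbb E\lambda^2\le(r^2\,\mathbb E\kappa)^{1/(r^2+1)}=O_R\bigl(e^{-B/(40R)}\bigr).$$
So the errors (3) and (4) tend to zero as $B\to\infty$, uniformly in $H$, $r$ and $g$. Take $\Sigma=\Sigma_0$. ∎

*Proof of Prop. 2(ii).* Let $a$ be any mask, with transmissivity $\rho$. Let $g$ be its part on those $j\in S$ with $|\tilde a_j|\le\delta$, and put $\sigma^2=\langle g^2\rangle=\langle ag\rangle$.

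Set $\tau=VJ/2$. For every $s\ge0$, the definition of $V$ gives
$$\mathbb E(sZ-\tau)^+=\max_{0\le p\le1}\bigl(sI(p)-\tau p\bigr)\le\frac{s^2}2+\max_{0\le p\le1}\Bigl(\frac{I(p)^2}2-\tau p\Bigr)\le\frac{s^2}2+\frac{VW}2.$$
Since $0\le a\le1$, Lemma 2 yields
$$\sigma^2\le\tau\rho+\langle(g-\tau)^+\rangle\le\frac{V(W+J\rho)}2+\frac{\sigma^2}2+\epsilon'.$$
The frequencies of $g$ therefore contribute at most $t\sigma^2/(W+J\rho)\le(V+2\epsilon'/W)t$ to $G$.

By Parseval, at most $\delta^{-2}+1=\ell^{1/5}+1$ other frequencies appear in $G$. Each contributes at most $\sqrt{t/W}$. Their total is $o(t)$, since $\sqrt t\ge\ell^{1/4}$. ∎

#### 3.1.4 From satisfiability to masks

We use the following consequence of Dinur's PCP theorem and Manurangsi's counting bound [10, Thm. 6, eq. (1) and Lemma 9].

**Theorem 1 (Manurangsi).** *There is $c>0$ with the following property. A 3SAT formula with $s$ clauses can be converted in polynomial time to one with $v\le s\operatorname{polylog}s$ variables. For large $v$ and $k=\lceil v^{0.85}\rceil$, one can then build a graph on $N=2^k\binom vk$ vertices in time polynomial in $N$. If the original formula is satisfiable, the graph has a clique of size $\binom vk$. Otherwise, for every $r$, it has at most*
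$$2^{4v}\Bigl(2^{-ck^2/v}\tbinom vk\Bigr)^{2r}$$
*copies of $K_{r,r}$.*

*Proof of Prop. 1.* We may assume that $C\ge1$ and that $v$ is large. Select each vertex independently with probability $2^{ck^2/(2v)}/\binom vk$. Let $H$ retain only the edges between selected vertices, and put
$$\ell=\lfloor2^{ck^2/(2v)-1}\rfloor,\qquad r=\lceil5v^2/(ck^2)\rceil.$$

In the satisfiable case, Chebyshev's inequality shows that $H$ has an $\ell$-clique with probability $1-o(1)$. Otherwise the expected number of copies of $K_{r,r}$ is at most $2^{4v-rck^2/v}\le2^{-v}$. Since $\log\ell\asymp v^{0.7}$ and $r^2\asymp v^{0.6}$, Prop. 2 applies.

Choose $\epsilon$ with $C(V+\epsilon)<U-\epsilon$, and let $t=\lceil\sqrt\ell\rceil$. Run the supposed algorithm up to its time bound, and estimate $G(Ct,a)$ for its output. With probability at least $2/3-o(1)$, this value is at least $(U-\epsilon)t$ in the satisfiable case, and at most $C(V+\epsilon)t$ otherwise. This decides 3SAT in time $N^{O(1)}=2^{O(s^{0.9})}$, contradicting Hypothesis 1.

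The algorithm needs to succeed only on the instances with an $\ell$-clique, so it remains to check the listed properties there. As $|S|\ge2\ell$, the SNR on $S$ is $tU/|S|\to0$, and $D\sim tU\to\infty$. The benchmark value of $G$ is at most $Ut+\sqrt{t/W}$. If $\epsilon$ is small enough, the binary mask of Prop. 2(i) exceeds this at exposure $(1+\epsilon_0)t$. ∎

Taking $H$ edgeless, with $N=\ell$ and $r=1$, gives an unconditional consequence. The benchmark value is then $(1-o(1))Ut$, as is that of [5, Prop. 1]. So no mask at all meets either waterfilling bound on these instances with a fixed factor below $\Gamma$.

### 3.2 Upper bound

Our algorithms are compared with the benchmark, and hence with every mask. Their inequalities have enough slack that inverse-polynomial numerical precision suffices.

#### 3.2.1 Arbitrary priors

**Proposition 3.** *For every $C>6$, a deterministic polynomial-time algorithm has exposure factor $C$ on all instances, for both criteria.*

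The proof uses an algorithmic form of Nazarov's theorem for the discrete Fourier transform, with constant arbitrarily close to $\sqrt3$.

**Lemma 3.** *Fix $\epsilon>0$. Let $p$ be a symmetric probability vector on the nonzero frequencies, and let $o$ be a real function bounded by a fixed constant. In deterministic polynomial time one can find $f:\mathbb Z_n\to[-1,1]$ with*
$$|\langle f\rangle|\le0.18,\qquad|\tilde f_j+\tilde o_j|^2\ge(1/3-\epsilon)p_j\quad(j\ne0).$$

*Proof.* Fix a small $\eta>0$. Mixing $p$ with the uniform vector, we may assume $p_j\ge\eta/n$, at the cost of a factor $1-\eta$.

Let $\phi(x)=\frac{\sqrt3}2(x-x^3/9)$ for $|x|\le\sqrt3$, and $\phi(x)=\operatorname{sign}x$ otherwise. Let $\Phi$ be an antiderivative of $\phi$, which is convex. For real $g=\sum_{j\ne0}c_je_j$ with $|c_j|^2\le p_j$, define
$$F(g)=\Bigl\langle\Phi(g)+og-\frac{g^2}{2\sqrt3}\Bigr\rangle.$$

We have $\phi'(x)\ge\frac{\sqrt3}2(1-x^2/3)$ and $\langle g^2\rangle\le1$, so $\langle\phi'(g)\rangle\ge1/\sqrt3$. For $2j\ne0$, the Laplacian of $F$ in $c_j$, with $c_{-j}=\bar c_j$, equals
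$$4\langle\phi'(g)-1/\sqrt3\rangle\ge0.$$
For $j=n/2$, the same bound makes $F$ convex in the real variable $c_j$. In either case, the maximum over $c_j$ is attained where $|c_j|^2=p_j$.

Start from any $g$ with $|c_j|^2=p_j$ for all $j$, and put $f=\phi(g)$. Suppose some $j$ has
$$|\tilde f_j+\tilde o_j|<(1-\eta)\sqrt{p_j/3}.$$
Let $g^{(j)}$ be the part of $g$ at frequencies $\pm j$, and put $\sigma^2=\langle(g^{(j)})^2\rangle\ge p_j$. By convexity of $\Phi$,
$$F(g-\eta g^{(j)})-F(g)\ge-\frac{\eta(1-\eta)\sigma^2}{\sqrt3}+\frac{(2\eta-\eta^2)\sigma^2}{2\sqrt3}\ge\frac{\eta^2p_j}4.$$

By the maximum principle, changing only the phase of $c_j$ gains at least as much. Since $F$ is Lipschitz in that phase, a search over polynomially many phases gains at least $\eta^2p_j/8$. As $F$ is bounded, after $O(n/\eta^3)$ such steps no violating $j$ remains.

For the mean, check from the definition that
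$$\phi(x)\le\tfrac{\sqrt3}2x+\tfrac3{16}(x^-)^2\quad\text{and}\quad\phi(x)\le\tfrac{\sqrt3}2x^+.$$
Put $\beta=\langle g^+\rangle$. Since $\langle g\rangle=0$ and $\langle(g^-)^2\rangle\le1-\beta^2$,
$$\langle f\rangle\le\min\bigl(\tfrac3{16}(1-\beta^2),\tfrac{\sqrt3}2\beta\bigr)\le0.18.$$
The same argument applies to $-g$. ∎

*Proof of Prop. 3.* Apply Lemma 3 to the waterfilling vector $p$, with $o=0$. Take $a=(1\pm f)/2$, with the sign chosen so that $0.41\le\rho(a)\le1/2$. For $j\ne0$,
$$q_j(a)\ge\frac{(1/3-\epsilon)p_j}{4W+2J}\ge\Bigl(\frac16-\frac\epsilon2\Bigr)\bar q_j.$$
Also $q_0(a)\ge0.41^2\,\bar q_0>\bar q_0/6$. For small $\epsilon$, it follows that $Cq_j(a)\ge\bar q_j$ at every frequency. ∎

#### 3.2.2 Many measured modes

**Proposition 4.** *For every $C>\Gamma$ there are a constant $D_0$ and a randomized polynomial-time algorithm with exposure factor $C$*

*(i) for MI, on all instances with $D\ge D_0$;*

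*(ii) for LMMSE, on all instances with $D\ge D_0$ and SNR at most 1 at each nonzero frequency.*

*Proof.* We clip a random sum of sinusoids, then perturb it so that no Fourier coefficient is too small.

**The mask.** Let $\tau$ be the threshold attaining $V$, and let $\psi(x)=\mathbb P(x+\sigma Z>\tau)$. Put $\rho_1=\mathbb E\psi(Z)$ and $\chi=\mathbb E\psi'(Z)=\mathbb E[Z\psi(Z)]$. Since $C>U/V$, we can fix $\sigma>0$ so small that
$$\Lambda^2:=\frac{C\chi^2}{U(W+J\rho_1)}>1.$$
Implied constants below may depend on $C,W,J$ and $\psi$.

Let $g=\sum_{j\ne0}\sqrt{p_j}\,e^{\mathrm i\theta_j}e_j$. The phases are independent and uniform subject to $\theta_{-j}=-\theta_j$, with a random sign at $n/2$. Put $b=\psi(g)$.

For a small constant $\eta$, apply Lemma 3 with $o=2(1-\eta)b/\eta$ and $\epsilon=1/12$. Set
$$a=(1-\eta)b+\eta(1+f)/2.$$
Then
$$\|a-b\|_\infty\le\eta,\qquad|\tilde a_j|\ge\eta\sqrt{p_j}/4\quad(j\ne0),\qquad\rho(a)\ge0.41\eta.\tag{6}$$

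**Its coefficients.** Recall that $p_j\le1/D$. Let $\zeta$ be $\psi$ or $\psi'$. Berry–Esseen, applied to each $g(x)$, gives $\mathbb E\langle\zeta(g)\rangle=\mathbb E\zeta(Z)+O(D^{-1/2})$.

Resampling one phase changes $\langle\zeta(g)\rangle$ by $O(\sqrt{p_j}\,|\langle\zeta'(g)\bar e_j\rangle|+p_j)$. By the Efron–Stein inequality and Parseval, its variance is $O(1/D)$. So $\langle b\rangle$ and $\langle\psi'(g)\rangle$ are within $O(D^{-1/2})$ of $\rho_1$ and $\chi$ in mean.

For $2j\ne0$ and $p_j>0$, Taylor's theorem gives
$$\frac{\tilde b_j}{\sqrt{p_j}}=\nu_j+e^{\mathrm i\theta_j}\langle\psi'(g)\rangle+e^{-\mathrm i\theta_j}\langle\psi'(g)\bar e_{2j}\rangle+O(\sqrt{p_j}),$$
where $\nu_j=\langle\psi(g-g^{(j)})\bar e_j\rangle/\sqrt{p_j}$ is independent of $\theta_j$.

From now on, expectations also include an independent index $j$ drawn from $p$. The map $j\mapsto2j$ is at most two-to-one, so Parseval bounds the mean modulus of the third term by $O(D^{-1/2})$. The frequency $n/2$ has weight at most $1/D$. We assign it a dummy uniform phase, at a cost of $O(1/D)$. Hence
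$$\mathbb E\bigl|\tilde b_j/\sqrt{p_j}-\chi e^{\mathrm i\theta_j}-\nu_j\bigr|=O(D^{-1/2}).$$

Take $D\ge\eta^{-2}$ and put $y_j=Cq_j(a)/\bar q_j$. Cauchy–Schwarz and (6) give $\sum_j\sqrt{p_j}|\tilde a_j-\tilde b_j|\le\eta$ and $\sum_j\sqrt{p_j}|\tilde a_j|\le1$. Also $\mathbb E|\rho(a)-\rho_1|=O(\eta)$. With $\nu_j'=\Lambda\nu_j/\chi$, we obtain
$$\sqrt{y_j}=|\Lambda e^{\mathrm i\theta_j}+\nu_j'|+E_j,\qquad\mathbb E|E_j|=O(\eta),\qquad\sqrt{y_j}\ge c\eta,\tag{7}$$
for a constant $c>0$.

**Averaging over the phase.** For uniform $\theta$ and any complex $\nu$, Jensen's formula and a direct integration give
$$\mathbb E_\theta\log|\Lambda e^{\mathrm i\theta}+\nu|\ge\log\Lambda,$$
$$\mathbb E_\theta\frac1{1+|\Lambda e^{\mathrm i\theta}+\nu|^2}=\frac1{\sqrt{(1+|\nu|^2-\Lambda^2)^2+4\Lambda^2}}\le\frac1{2\Lambda}.$$
The function $(x^2-1)/(x^2+1)$ is Lipschitz, so the second bound and (7) yield
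$$\mathbb E\frac{y_j-1}{y_j+1}\ge1-\frac1\Lambda-O(\eta).$$

For the logarithm, first replace $\sqrt{y_j}$ by $\max(\sqrt{y_j},\sqrt\eta)$. The error $E_j$ then costs $O(\sqrt\eta)$ in expectation. The event $\sqrt{y_j}<\sqrt\eta$ requires either $|E_j|>\sqrt\eta$ or $\theta_j$ in an arc of length $O(\sqrt\eta)$, so it has probability $O(\sqrt\eta)$. On this event, the last bound in (7) limits the loss to $O(\log(1/\eta))$. Thus
$$\mathbb E\log y_j\ge2\log\Lambda-O\bigl(\sqrt\eta\log(1/\eta)\bigr).$$

Fix $\eta$ so that both lower bounds are positive, and define
$$A_1=\sum_{p_j>0}p_j\log y_j,\qquad A_2=\sum_{p_j>0}p_j\frac{y_j-1}{y_j+1}.$$
Concavity gives $A_1\le\log C$, and clearly $A_2\le1$. Each therefore exceeds a constant $c_1>0$ with probability bounded away from zero. Repeat the construction a constant number of times and keep the mask with the largest value of the relevant sum.

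**Comparison with the benchmark.** Frequencies $j\ne0$ with $p_j=0$ can only help. For MI, the remaining nonzero frequencies exceed the benchmark by
$$\sum_j\log(1-\mu_j+\mu_jy_j)\ge\sum_j\mu_j\log y_j=DA_1.$$
By (6), frequency zero loses $O_\eta(1)$. This proves (i) for large $D$.

For (ii), the SNR condition means $\mu_j\le1/2$. The nonzero frequencies reduce the error below the benchmark by at least
$$\frac1T\sum_j\frac{\mu_j(y_j-1)}{1-\mu_j+\mu_jy_j}\ge\frac{2DA_2}T,$$
because $(y-1)/(1-\mu+\mu y)$ is nonincreasing in $\mu$. The entire error at frequency zero is at most $1/(Ctnq_0(a))=O_\eta(1/(DT))$. This proves (ii) for large $D$. ∎

## 4. Discussion and Future Work

Under Hypothesis 1, Props. 1 and 4 identify $\Gamma$ as the exact polynomial-time threshold as the number of measured modes grows. They do so for MI at every SNR, and for LMMSE up to 0 dB. On the hard instances a binary mask is nearly as good as waterfilling allows, yet no efficient algorithm finds even a continuous-valued mask that improves on clipping by a constant factor.

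For unrestricted instances, we have only placed the threshold between $\Gamma$ and $6$. The main open case is LMMSE at high SNR. There the distortion caused by clipping can increase the error, and the phase average in Prop. 4 no longer suffices. Instances with few measured modes also remain open. Lemma 3 analyzes a search over phases with a minimum gain per step, so it does not bound the running time of the sign-flipping algorithm of [5].

Our lower bound is a worst-case statement. Its priors are sparse arithmetic sets in groups of composite order. Their SNR per frequency tends to zero, so even the best mask removes only a small fraction of the scene variance. The result does not exclude better factors for smooth priors, as the flat constructions of [5] show for i.i.d. scenes. It would be interesting to know whether the same hardness holds when a constant fraction of the variance is removed, or under the weaker assumption P ≠ NP.
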